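# Homogenization of Graded Microstructures with Moving Interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A homogenization map, whether computed or learned, is applied to a graded material by freezing the microstructure at each macroscopic point. Known error estimates for this model assume that the microstructure varies continuously in $L^\infty$, or that its interfaces are smooth and keep their topology. They exclude inclusions that merge and Voronoi grains that change neighbors. We prove that the optimal $O(\epsilon)$ estimate, in the $L^2$ operator norm, survives all such events. It holds in every dimension and at every finite contrast, provided the phases and the grading are subanalytic and there is no macroscopic interface. For $C^\infty$ gradings we obtain every rate below $1$. Finite smoothness behaves differently: for each $k$, there are $C^k$ gradings whose convergence exponent tends to zero as the contrast grows. For planar microstructures that vary in a Lipschitz way in an $L^1$ sense, with ellipticity bounds $\alpha<\beta$, the critical exponent is exactly $\sqrt{\alpha/\beta}$. The main tool is a stability estimate for the cell problem whose constant is integrable across changes of topology.

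## 1. Introduction

The microstructure of an engineered material usually changes from place to place. Struts thicken, inclusions grow until they touch, and grains exchange neighbors. The standard model freezes the microstructure at each macroscopic point, solves a cell problem there, and inserts the resulting tensor into a macroscopic equation. Since every point requires its own cell problem, this is a natural use for a learned homogenization map.

Bhattacharya, Kovachki, Rajan, Stuart and Trautner [4] showed that neural operators approximate this map on compact classes of discontinuous microstructures. Their starting point is that a small displacement of an interface is not small in $L^\infty$. They propose graded, or locally periodic, media as an extension. In that setting the same obstacle appears before any learning takes place, because the estimates that justify the frozen model rely on $L^\infty$ continuity or on a fixed topology. The goal of this paper is to determine the accuracy of the model without these assumptions.

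Subsection 1.1 sets out the problem and our contributions. Subsection 1.2 reviews earlier work, and Subsection 1.3 states the stability estimates behind the theory.

### 1.1. Problem Formulation

Fix $d\ge2$ and $0<\alpha\le\beta$. Let $\Omega\subset\mathbb R^d$ be a bounded $C^2$ domain and $U$ a compact neighborhood of $\overline\Omega$. Let $A(x,y)$ be a Borel field of symmetric matrices on $U\times\mathbb R^d$, $1$-periodic in $y$, with $\alpha I\le A\le\beta I$. For $f\in L^2(\Omega)$ and $0<\epsilon\le1$, let $u^\epsilon,u\in H^1_0(\Omega)$ solve

$$-\nabla\cdot(A^\epsilon\nabla u^\epsilon)=f,\qquad A^\epsilon(x)=A(x,x/\epsilon),\tag{1.1}$$

$$-\nabla\cdot(\overline A\nabla u)=f,\qquad \overline A(x)=F(A(x,\cdot)).\tag{1.2}$$

Here $F$ is the homogenization map. For a periodic coefficient $a$, let $\chi_{a,k}$ be the periodic, mean-zero solution of the cell problem

$$\nabla\cdot a(e_k+\nabla\chi_{a,k})=0.\tag{1.3}$$

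Let $\xi_a$ be the matrix with columns $e_k+\nabla\chi_{a,k}$, and let $\sigma_a=a\xi_a$. Then $F(a)=\bar a$ is the mean of $\sigma_a$. We study the modeling error

$$\mathcal E_\epsilon(A)=\sup_{\|f\|_{L^2}\le1}\|u^\epsilon-u\|_{L^2(\Omega)}.\tag{1.4}$$

In applications, $A(x,\cdot)$ is drawn from a library of microstructures with finitely many parameters. Recall that a set is *subanalytic* if it is locally a projection of a bounded set described by finitely many analytic equations and inequalities. Semialgebraic sets are examples.

**Definition 1.1 (Tame Library).** Let $\mathcal P\subset\mathbb R^m$ be open. Let $\mathcal A(\omega,y)$ be a field of symmetric matrices on $\mathcal P\times\mathbb R^d$, $1$-periodic in $y$, with $\alpha I\le\mathcal A\le\beta I$. It is a *tame library* if $\mathcal P\times\mathbb R^d$ has a finite partition into periodic subanalytic sets $E_j$, the *phases*, such that:

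1. on each $E_j$, the field $\mathcal A$ agrees with a $C^2$ function defined on $\mathcal P\times\mathbb T^d$;
2. with $\Gamma=\bigcup_j\partial E_j$, every slice $\Gamma_\omega=\{y:(\omega,y)\in\Gamma\}$ has empty interior.

A *grading* is a continuous map $g:U\to\mathcal P$. It defines $A(x,y)=\mathcal A(g(x),y)$, and it is *tame* if its graph is subanalytic. A family $(g_\pi)_{\pi\in\Pi}$ of maps on a compact set $U$ is *tame* if $\Pi$ is compact and $(\pi,x)\mapsto g_\pi(x)$ is continuous with subanalytic graph.

The second condition rules out macroscopic interfaces, across which a whole region of the cell switches phase at once. Corners, cusps, thin slivers and changes of topology are all allowed.

We make the following contributions.

1. We prove $\mathcal E_\epsilon\le C\epsilon$ for every tame grading of a tame library. This order is already optimal for periodic media.
2. We prove $\mathcal E_\epsilon\le C\epsilon^{1-k_0/k}$ for every $C^k$ grading, and show that $k_0$ cannot be chosen independently of the contrast.
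3. Without tameness, we identify the critical exponent in the plane as $\sqrt{\alpha/\beta}$.

Section 2 gives examples of libraries. Section 3 states the upper bounds and Section 4 the lower bounds. The stability estimates, the upper bounds and the lower bounds are proved in Appendices A, B and C, respectively.

### 1.2. Literature Review

Locally periodic homogenization goes back to [3]. For periodic measurable coefficients, the bound $\mathcal E_\epsilon\le C\epsilon$ is due to Griso [10] and Suslina [26]. Estimates of the same order are known when $x\mapsto A(x,\cdot)$ is Lipschitz with values in $L^\infty$; see Pastukhova and Tikhomirov [23], Niu, Shen and Xu [21], and Senik [24]. Senik's recent work [25] allows jumps across macroscopic interfaces and reviews the Hölder case. These continuity hypotheses fail as soon as a microscopic interface moves with $x$.

Moving interfaces have been treated with rates when they are smooth and their topology is fixed [6, 20]. Neural operator bounds based on shape holomorphy likewise use a fixed reference geometry [11]. Continuously graded composites with general phases appear in [16], in a qualitative theory. We know of no earlier optimal rate through changes of topology.

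We use several established tools.

- Stability of elliptic equations under $L^q$ perturbations of the coefficient follows from Meyers' estimate [18], as in [4, 5]. The optimal planar exponent comes from quasiconformal theory [1, 2, 14].
- Correctors computed on overlapping patches are familiar from multiscale finite elements [12].
- Generic bi-Lipschitz triviality of analytic and subanalytic families is due to Mostowski [19] and Parusiński [22]. We need a version with the sharp dependence on the distance to the exceptional set. We derive it from the subanalytic preparation theorem [15, 22] and the finiteness principle of Fefferman and Shvartsman [9].
- The passage from polynomial to $C^k$ gradings follows Yomdin's method [27].
- Our lower bounds use the classical singular solutions of Meyers [18] and Kellogg [13].

### 1.3. Stability Estimates

We pose cell problems on the larger torus $Y=(\mathbb R/4\mathbb Z)^d$. This does not change the correctors of a $1$-periodic coefficient. Let $\mathsf{PD}_{\alpha,\beta}$ be the set of measurable symmetric fields on $Y$ with $\alpha I\le a\le\beta I$. We compare two microstructures through their cell fields:

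$$Z_a=(\xi_a,\sigma_a),\qquad \mathsf d(a,a')=\|Z_a-Z_{a'}\|_{H^{-1}(Y)}.\tag{1.5}$$

Here $H^{-1}(Y)$ is the dual of $H^1(Y)$, constants included. Thus $\mathsf d$ controls $|\bar a-\bar a'|$ and $\|\chi_a-\chi_{a'}\|_{L^2}$.

Write $\mathcal T_aH=\nabla v$ when $v\in H^1(Y)$ solves $\nabla\cdot(a\nabla v+H)=0$. By [18] we may fix $p\in(2,\infty)$ such that $H^1(Y)\subset L^p(Y)$ and

$$\|\mathcal T_aH\|_{L^p}\le C\|H\|_{L^p}\quad\text{for all }a\in\mathsf{PD}_{\alpha,\beta}.\qquad\text{Set }\gamma=1-2/p.\tag{1.6}$$

For $d=2$, every $\gamma<\sqrt{\alpha/\beta}$ is admissible. This is the invertibility theorem for Beltrami operators [2], applied to the conductivity equation as in [14] and [1, Chapter 16], and transferred from the plane to the torus by a cutoff.

The first estimate is a weak-norm form of [4, Proposition 1.3].

**Proposition 1.2.** *For $a,a'\in\mathsf{PD}_{\alpha,\beta}$, we have $\mathsf d(a,a')\le C\|a-a'\|_{L^1}^\gamma$.*

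Displacing an interface by $t$ typically changes the coefficient by order $t$ in $L^1$. Proposition 1.2 then gives $t^\gamma$, while the optimal rate requires a bound linear in $t$. The next estimate provides one. For a Borel map $h:Y\to\mathcal P$, possibly constant, write $\mathcal A[h](y)=\mathcal A(h(y),y)$.

**Proposition 1.3.** *Let $\mathcal A$ be a tame library and $K\subset\mathcal P$ compact. There is $\nu\in(0,1)$ such that every tame family $g_\pi:U\to K$ admits constants $C$ and $\theta\in(0,\nu]$ with the following property. For each $\pi$ and each $\delta\in[0,1]$, there is a closed set $\Sigma\subset\mathbb R^d$ whose distance function $r=\operatorname{dist}(\cdot,\Sigma)$ satisfies*

$$|\{r<t\}\cap B_R|\le CtR^{d-1}\tag{1.7}$$

*for all $t>0$ and all balls $B_R$ of radius $R$. Moreover,*

$$\mathsf d\big(\mathcal A[h],\mathcal A[g_\pi(z)]\big)\le Ct\,(r(z)+t)^{\theta-1}+C\delta^\nu\tag{1.8}$$

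*whenever $z\in U$, $0<t\le1$, the map $b:Y\to\mathbb R^d$ satisfies $\|b\|_{C^2}\le1$ and $z+tb(Y)\subset U$, and $h:Y\to K$ is Borel with $|h-g_\pi(z+tb)|\le\delta$.*

Taking $b$ constant and $\delta=0$ gives $|\nabla\overline A|\le Cr^{\theta-1}$, which is integrable by (1.7). Nonconstant $b$ accounts for the variation of the grading within a single cell.

The proof has two parts. The geometric part shows that, at distance $r$ from $\Sigma$, all interfaces are carried by a velocity field with Lipschitz constant $C/r$. This just fails to be integrable. The analytic part improves $1/r$ to $r^{\theta-1}$, by interpolating between Proposition 1.2 and a first-order expansion of $Z_a$.

## 2. Microstructures

The following libraries are tame. In each case the phases are given locally by finitely many analytic inequalities, and $\Gamma_\omega$ lies in a locally finite union of hypersurfaces. The tensors carried by the phases may be included among the parameters.

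**Level Sets.** The phases are $\{\phi(y)<\omega\}$ and its complement, where $\phi$ is analytic, periodic and nonconstant. Density-graded gyroids are an example. The grading may cross critical values of $\phi$, degenerate or not.

**Inclusions.** Finitely many balls, ellipsoids or boxes are placed in each cell, with their positions, sizes and orientations as parameters. They may nucleate, touch and overlap. The square and star-shaped inclusions of [4] are covered as well.

**Voronoi Polycrystals.** The parameters are the positions of finitely many distinct seeds on the torus and one tensor for each grain. Faces may appear and disappear, and any number of grains may meet at a point.

Analytic gradings are tame on a suitable neighborhood $U$. So are continuous piecewise polynomial gradings on a simplicial mesh, such as a finite element design field.

## 3. Homogenization Results

### 3.1. Main Theorems

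The theorems of this section are proved in Appendix B.

**Theorem 3.1.** *Let $A(x,y)=\mathcal A(g(x),y)$, where the library $\mathcal A$ and the grading $g$ are tame. There is $C$ such that*

$$\|u^\epsilon-u\|_{L^2(\Omega)}\le C\epsilon\|f\|_{L^2(\Omega)}\qquad\text{for all }f\in L^2(\Omega),\ 0<\epsilon\le1.$$

*Moreover, $\overline A\in C^{0,\theta}(\overline\Omega)\cap W^{1,q}(\Omega)$ for some $\theta>0$ and $q>1$.*

The tensor $\overline A$ need not be Lipschitz. In the checkerboard library of Section 4, an affine grading gives a Hölder exponent that tends to zero as the contrast grows. The order of convergence is unaffected.

**Theorem 3.2.** *Let $\mathcal A$ be a tame library and $K_0\subset\mathcal P$ compact. There is $k_0$ such that, for every integer $k>k_0$ and every $C^k$ grading $g:U\to K_0$,*

$$\mathcal E_\epsilon(A)\le C\epsilon^{1-k_0/k}.$$

*The constant depends on $g$ only through a bound for $\|g\|_{C^k}$. In particular, a $C^\infty$ grading gives every rate below $1$.*

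The third theorem uses no library. It assumes only that

$$\int_{\mathbb T^d}\ \sup_{x'\in U,\ |x'-x|\le t}|A(x',y)-A(x,y)|\,dy\le L_0t\qquad(x\in U,\ t>0).\tag{3.1}$$

For piecewise constant media, this says that the interfaces sweep a volume $O(t)$ when $x$ moves by $t$.

**Theorem 3.3.** *Under (3.1), $\mathcal E_\epsilon(A)\le C\epsilon^\gamma$ with $\gamma$ as in (1.6). For $d=2$, this holds for every $\gamma<\sqrt{\alpha/\beta}$.*

### 3.2. Learned Constitutive Laws

For compact $K\subset\mathcal P$, the set $\{\mathcal A[\omega]:\omega\in K\}$ is compact in $L^2$ by Lemma A.2. Hence [4, Theorem 3.4] supplies Fourier neural operators that approximate $F$ uniformly on it. Theorem 3.1 turns such an approximation into a bound for the physical problem (1.1).

**Corollary 3.4.** *In the setting of Theorem 3.1, let $\widehat F$ be a continuous surrogate with symmetric values. Suppose $|\widehat F-F|\le\delta\le\alpha/2$ on $\{\mathcal A[\omega]:\omega\in g(U)\}$. If $\widehat u$ solves (1.2) with $\widehat F$ in place of $F$, then*

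$$\|u^\epsilon-\widehat u\|_{L^2}\le C(\epsilon+\delta)\|f\|_{L^2}.$$

## 4. Resonant Examples

We now show that neither (3.1) nor a fixed number of derivatives can replace tameness. Let $d=2$ and $\alpha<\beta$. Given a periodic background $a_0$, set

$$a_\tau(y)=\begin{cases}\beta I,&\operatorname{dist}(y,\mathbb Z^2)<\tau,\\ a_0(y),&\text{otherwise},\end{cases}\qquad|\tau|<\tfrac14.\tag{4.1}$$

The *checkerboard library* is $\mathcal A[\tau]=a_\tau$, with $a_0=\beta I$ where $\sin2\pi y_1\sin2\pi y_2>0$ and $a_0=\alpha I$ elsewhere. It is tame and has two isotropic phases.

**Theorem 4.1.** *Let $d=2$ and $\alpha<\beta$.*

1. *There is a coefficient $A$ satisfying (3.1), with $\sup_x\|A(x,\cdot)\|_{\mathsf{BV}}<\infty$, such that*
$$\limsup_{\epsilon\to0}\epsilon^{-s}\mathcal E_\epsilon(A)=\infty\qquad\text{for every }s>\sqrt{\alpha/\beta}.$$
2. *For every $k\ge1$, the checkerboard library has a $C^k$ grading such that*
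$$\limsup_{\epsilon\to0}\epsilon^{-s}\mathcal E_\epsilon(A)=\infty\qquad\text{for every }s>\frac{8k}{\pi}\arctan\sqrt{\alpha/\beta}.$$

In both parts the coefficient is independent of $\epsilon$. The first part matches Theorem 3.3. The second shows that $k_0$ in Theorem 3.2 must grow with the contrast.

The mechanism is aliasing. The medium $A(x,x/\epsilon)$ samples the grading of a small inclusion only near the lattice $\epsilon\mathbb Z^2$, so two different gradings can describe the same medium. If the inclusion sits at a singularity of the corrector, their homogenized equations differ by much more than $\epsilon$. Appendix C gives the details.

## 5. Conclusions

Freezing the microstructure is as accurate for tame graded materials as homogenization is for periodic ones. Changes of topology, singular correctors and a non-Lipschitz effective tensor do not lower the order. The $\mathsf{BV}$ bounds that suffice for universal approximation do not suffice for this accuracy, even together with (3.1).

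Several questions remain. For $C^\infty$ gradings we have not proved the endpoint rate $O(\epsilon)$. The constants are not explicit, and it would be useful to know how they depend on the number of grains. We have not treated voids, macroscopic interfaces or elasticity.

# Appendices

## Appendix A. Proofs of Stability Estimates

*Proof of Proposition 1.2.* The operator $\mathcal T_a$ is symmetric on $L^2$, so (1.6) also holds for the conjugate exponent $p'$. Put $\mathcal L_aH=(\mathcal T_aH,\ a\mathcal T_aH+H)$, acting column by column. Subtracting the cell problems gives

$$Z_{a'}-Z_a=\mathcal L_a\big((a'-a)\xi_{a'}\big).\tag{A.1}$$

The field $\xi_{a'}=I+\mathcal T_{a'}a'$ is bounded in $L^p$, and $1/p'-1/p=\gamma$. Hence

$$\|Z_{a'}-Z_a\|_{L^{p'}}\le C\|a'-a\|_{L^{1/\gamma}}\le C\|a'-a\|_{L^1}^\gamma.$$

Finally, $L^{p'}\subset H^{-1}$. ∎

### A.1. Deformations with Small Total Effect

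The following lemma is the analytic part of Proposition 1.3. If a deformation changes the cell fields little over unit time, then it also changes them at a small rate.

**Lemma A.1.** *Let $a_s\in\mathsf{PD}_{\alpha,\beta}$ and $\Phi_s=\mathrm{id}+W_s$ for $0\le s\le1$, where $W_s:Y\to\mathbb R^d$ and $\operatorname{Lip}(W_s)\le s/2$. Suppose there are fields $W$ and $\dot a$, bounded by $M$, with*

$$\|W_s-sW\|_{L^\infty}+\|a_s\circ\Phi_s-a_0-s\dot a\|_{L^\infty}\le Ms^2,$$

*and that $\|a_0(\cdot+e)-a_0\|_{L^1}\le M|e|$ for all $e\in\mathbb R^d$. If $\eta\in(0,1]$ and $\mathsf d(a_s,a_0)\le M\eta$ for all $s$, then*

$$\mathsf d(a_s,a_0)\le Cs\,\eta^{\gamma/3},\qquad C=C(d,\alpha,\beta,p,M).$$

*Proof.* Put $\mu=\gamma/2=1/2-1/p$. Fix a test field $\varphi=(\varphi_1,\varphi_2)$ with $\|\varphi\|_{H^1}\le1$, and let $m(s)=\int_YZ_{a_s}\cdot\varphi$. Call a function of $s$ *nearly linear* if it equals $s\ell+O(s^{1+\mu})$ for some number $\ell$, with a remainder constant of the form allowed for $C$. We show that $m(s)-m(0)$ is nearly linear.

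*Step 1: fractional regularity.* Write $H^e=H(\cdot+e)$. Call $H$ *regular* if $\|H\|_{L^p}\le C$ and $\|H^e-H\|_{L^2}\le C|e|^\mu$ for all $e$. The field $\varphi$ is regular. Since

$$\|(a_0^e-a_0)H\|_{L^2}\le C|e|^\mu\|H\|_{L^p},$$

multiplication by entries of $a_0$ preserves regularity. So does $\mathcal T=\mathcal T_{a_0}$, by (1.6) and the identity

$$(\mathcal TH)^e-\mathcal TH=\mathcal T\big[H^e-H+(a_0^e-a_0)(\mathcal TH)^e\big].$$

Thus $Z_{a_0}$ and $\mathcal L_{a_0}^*\varphi=\mathcal T(\varphi_1+a_0\varphi_2)+\varphi_2$ are regular.

Let $H$ be a product of two regular scalar functions, and let $H_s$ be its mollification at scale $s$. Then $\|H-H_s\|_{L^1}+s\|\nabla H_s\|_{L^1}\le Cs^\mu$. Also $\operatorname{Lip}(W)\le1/2$, because $W_s/s\to W$ uniformly. Integrating by parts in the term containing $H_s$, we get

$$\Big|\int H\,D(W_s-sW)\Big|\le Cs^\mu\cdot s+Cs^{\mu-1}\cdot s^2.$$

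Therefore

$$\int H\,DW_s\quad\text{is nearly linear.}\tag{A.2}$$

*Step 2: change of variables.* Let $J_s=\det D\Phi_s$ and $\hat a_s=J_sD\Phi_s^{-1}(a_s\circ\Phi_s)D\Phi_s^{-T}$. This coefficient is uniformly elliptic. Changing variables in (1.3) gives

$$\xi_{\hat a_s}=D\Phi_s^T(\xi_{a_s}\circ\Phi_s),\qquad\sigma_{\hat a_s}=J_sD\Phi_s^{-1}(\sigma_{a_s}\circ\Phi_s).$$

In $L^\infty$ we have $\hat a_s=a_0+\Lambda_s+O(s^2)$, where

$$\Lambda_s=s\dot a+(\nabla\cdot W_s)a_0-DW_s\,a_0-a_0DW_s^T=O(s).$$

Identity (A.1), used in $L^2$, first gives $Z_{\hat a_s}-Z_{a_0}=O(s)$ and then

$$Z_{\hat a_s}=Z_{a_0}+\mathcal L_{a_0}(\Lambda_s\xi_{a_0})+O(s^2)\quad\text{in }L^2.$$

Moreover $m(s)=\int Z_{\hat a_s}\cdot N_s(\varphi\circ\Phi_s)$, where

$$N_s=\operatorname{diag}(J_sD\Phi_s^{-1},D\Phi_s^T)=I+n(DW_s)+O(s^2)$$

for a fixed linear map $n$. The maps $\Phi_{s,t}=\mathrm{id}+tW_s$, $0\le t\le1$, are uniformly bi-Lipschitz, so

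$$\|\psi\circ\Phi_{s,t}-\psi\|_{L^2}+\|\psi\circ\Phi_{s,t}^{-1}-\psi\|_{L^2}\le Cs\|\nabla\psi\|_{L^2}\qquad(\psi\in H^1).\tag{A.3}$$

Combining these expansions yields

$$m(s)-m(0)=\int\Lambda_s\xi_{a_0}\cdot\mathcal L_{a_0}^*\varphi+\int Z_{a_0}\cdot n(DW_s)\varphi+\int Z_{a_0}\cdot(\varphi\circ\Phi_s-\varphi)+O(s^2).$$

*Step 3: the three integrals.* The first two are nearly linear by (A.2). For the third, write

$$R:=\varphi\circ\Phi_s-\varphi-sW\cdot\nabla\varphi=\int_0^1W_s\cdot(\nabla\varphi\circ\Phi_{s,t}-\nabla\varphi)\,dt+(W_s-sW)\cdot\nabla\varphi.$$

Clearly $\|R\|_{L^2}\le Cs$. Now test $R$ with $\psi\in H^1$ and move $\Phi_{s,t}$ onto $\psi W_s$ by a change of variables. The Jacobian is $1+O(s)$ and $\|\psi W_s\|_{H^1}\le Cs\|\psi\|_{H^1}$, so (A.3) gives $\|R\|_{H^{-1}}\le Cs^2$. Splitting the regular field $Z_{a_0}$ into its mollification at scale $s$ and a remainder, we obtain $|\int Z_{a_0}\cdot R|\le Cs^{1+\mu}$. Hence the third integral is nearly linear too.

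*Step 4: interpolation.* We now have $|m(s)-m(0)-s\ell|\le Cs^{1+\mu}$ and $|m(s)-m(0)|\le M\eta$. At $s_0=\eta^{1/(1+\mu)}$ these give $|\ell|\le Cs_0^\mu$. Using the first bound for $s\le s_0$ and the second for $s\ge s_0$, we find $|m(s)-m(0)|\le Cs\,s_0^\mu$. Since $\mu/(1+\mu)\ge\gamma/3$, taking the supremum over $\varphi$ completes the proof. ∎

### A.2. Subanalytic Geometry

We say *definable* for globally subanalytic. Bounded subanalytic subsets of Euclidean space are definable. A *thin family* is a definable family of closed subsets of $\mathbb R^d$ with empty interior. We use the following known results.

**(S1)** [8] Definability is preserved by Boolean operations and projections. A definable family of nonempty sets has a definable choice function. Finitely many definable sets admit a compatible cylindrical decomposition into $C^1$ cells. The boundary of a definable set has empty interior. A definable function tending to $0$ as $t\downarrow0$ is $O(t^c)$ for some $c>0$. A continuous definable map on a compact set is Hölder continuous.

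**(S2)** [27, Chapter 5] The members of a thin family satisfy (1.7) with a common constant.

**(S3)** For a definable function $\phi(\pi,z)$, $z\in\mathbb R^d$, there are a constant $C$ and a thin family $\Sigma_\pi$ such that $\phi(\pi,\cdot)$ is $C^1$ off $\Sigma_\pi$ and

$$|\nabla_z\phi|\le C|\phi|/\operatorname{dist}(z,\Sigma_\pi).$$

This is a consequence of the preparation theorem [15, 22] in each variable $z_i$. That theorem partitions the domain into finitely many graphs and bands in the $z_i$ direction. On each band, $\phi=c\,|z_i-\zeta|^q\,\mathsf U$, where $q\in\mathbb Q$ and $c,\zeta$ are definable functions of the other variables. The factor $\mathsf U$ is a function of finitely many bounded expressions $c_j|z_i-\zeta|^{q_j}$ of the same form, and it is analytic and nonvanishing near the closure of their range. Hence $|z_i-\zeta|\,|\partial_i\phi|\le C|\phi|$. Take for $\Sigma_\pi$ the closure of the $\pi$-slice of all the graphs involved, including those of the functions $\zeta$, together with the points near which $\phi(\pi,\cdot)$ is not $C^1$.

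**(S4)** [9] Let $\mathcal F$ assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a metric space. Suppose that, on every set of at most $2^n$ points, $\mathcal F$ has a selection with Lipschitz constant at most $\lambda$. Then $\mathcal F$ has a global selection with Lipschitz constant at most $C(n)\lambda$.

Enlarge $K$ to a finite union of closed cubes in $\mathcal P$. Choose $\delta_0\in(0,1]$ so that the closed $\delta_0$-neighborhood of $K$ lies in $\mathcal P$. For $\omega\in K$ and $0\le\delta\le\delta_0$, define the swept set

$$S(\omega,\delta)=\bigcup_{|\omega'-\omega|\le\delta}\Gamma_{\omega'}.$$

**Lemma A.2.** *There are $C$ and $\theta_0\in(0,1]$ such that, for all such $\omega$ and $\delta$:*

1. *$|S(\omega,\delta)\cap[0,1]^d|\le C\delta^{\theta_0}$;*
2. *if $y\notin S(\omega,\delta)$ and $|\omega'-\omega|\le\delta$, then $|\mathcal A(\omega',y)-\mathcal A(\omega,y)|\le C\delta$;*
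3. *$\|\mathcal A[\omega](\cdot+e)-\mathcal A[\omega]\|_{L^1}\le C|e|$ for all $e$.*

*Proof.* Let $\varrho(\delta)$ be the supremum of the radii of balls contained in $S(\omega,\delta)\cap[0,1]^d$ for some $\omega\in K$. If $\varrho(\delta)$ did not tend to $0$, compactness of $K$ and closedness of $\Gamma$ would give a slice $\Gamma_\omega$ containing a ball. So $\varrho(\delta)\le C\delta^{\theta_0}$ by (S1). Every point of $S(\omega,\delta)\cap[0,1]^d$ lies within $\varrho(\delta)$ of the boundary of that set, and (S2) gives the first claim.

In the second claim, the connected set $\overline B_\delta(\omega)\times\{y\}$ misses $\Gamma$ and so lies in one phase. In the third, $y$ and $y+e$ lie in the same phase unless $y$ is within $|e|$ of $\Gamma_\omega$, and (S2) applies. ∎

Set $\nu=\theta_0\gamma$. Lemma A.2 and Proposition 1.2 give

$$\mathsf d(\mathcal A[h],\mathcal A[\omega])\le C\,\big(\sup|h-\omega|\big)^\nu\qquad(\omega\in K,\ h:Y\to K).\tag{A.4}$$

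We turn to the velocity field. Let $\Pi'$ be a definable parameter set, and fix a cylindrical $C^1$ cell decomposition of $\Pi'\times U\times[0,1)^d$, with the parameter coordinates first. For fixed $\pi\in\Pi'$, the slices of the cells and their integer translates in $y$ partition $U\times\mathbb R^d$ into $C^1$ submanifolds, called *strata*. Let $\mathsf T(x,y)\subset\mathbb R^{2d}$ be the tangent space of the stratum through $(x,y)$.

**Lemma A.3.** *There are $C_0$ and a thin family $\Sigma_\pi\supset\partial U$ with the following property. If $z\in U$ and $0<r\le\operatorname{dist}(z,\Sigma_\pi)$, there is a field $V:B_{r/C_0}(z)\times\mathbb T^d\to\mathbb R^{d\times d}$ such that $(e,V(x,y)e)\in\mathsf T(x,y)$ for all $e\in\mathbb R^d$, and*

$$|V|\le\frac{C_0}r,\qquad|V(x,y)-V(x',y')|\le\frac{C_0}r\Big(\frac{|x-x'|}r+|y-y'|_{\mathbb T^d}\Big).\tag{A.5}$$

*Proof.* Let $N=2^{d^2}$, and let $\mathbf q=(x_k,y_k)_{k\le N}$ be any tuple in $U\times[0,1)^d$. Let $M(\pi,z,\mathbf q)\in[0,\infty]$ be the infimum of those $M$ for which there are $d\times d$ matrices $X_k,X_k'$ such that $(X_ke,X_k'e)\in\mathsf T(x_k,y_k)$ for all $e$, and

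$$\begin{aligned}|X_k-I|&\le M|x_k-z|,&|X_k-X_l|&\le M|x_k-x_l|,\\ |X_k'|&\le M,&|X_k'-X_l'|&\le M|y_k-y_l|_{\mathbb T^d}.\end{aligned}\tag{A.6}$$

Put $M(\pi,z)=\sup_{\mathbf q}M(\pi,z,\mathbf q)$. Both functions are definable.

*Step 1: tuples that depend definably on $z$.* Let $\mathbf q=\mathbf q(\pi,t,z)$ be definable, where $t$ is an extra parameter. Apply (S3), in the variable $z$, to the components of

$$x_k-z,\qquad x_k-x_l,\qquad y_k,\qquad y_k-y_l-n\quad(n\in\{-1,0,1\}^d).$$

Add to the resulting thin family the boundaries of the sets of $z$ on which $(x_k,y_k)$ belongs to a given cell. Call the result $\Sigma_{\pi,t}$. Near any $z\notin\Sigma_{\pi,t}$, each map $z\mapsto(x_k,y_k)$ is $C^1$ with values in one stratum. So $X_k=D_zx_k$ and $X_k'=D_zy_k$ satisfy the tangency condition, and (S3) gives (A.6). Thus

$$M(\pi,z,\mathbf q(\pi,t,z))\le C/\operatorname{dist}(z,\Sigma_{\pi,t}).\tag{A.7}$$

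*Step 2: all tuples.* Suppose that, for some $\pi$, we had $M(\pi,\cdot)=\infty$ on a ball. For $z$ in this ball and $t\in(0,1]$, choose $\mathbf q$ definably with $M(\pi,z,\mathbf q)\ge1/t$. By (A.7), the ball lies within distance $Ct$ of $\Sigma_{\pi,t}$. This contradicts (S2) as $t\to0$. Hence the closures of the sets $\{M(\pi,\cdot)=\infty\}$ form a thin family.

Off these sets, choose $\mathbf q(\pi,z)$ definably with $M(\pi,z,\mathbf q)\ge M(\pi,z)/2$. Applying (A.7) once more gives a thin family $\Sigma_\pi\supset\partial U$ and a constant $C_1\ge1$ with

$$M(\pi,z)<C_1/\operatorname{dist}(z,\Sigma_\pi)\qquad(z\in U\setminus\Sigma_\pi).$$

*Step 3: selection.* Let $0<r\le\operatorname{dist}(z,\Sigma_\pi)$, and take any tuple with all $x_k\in B_{r/(2C_1)}(z)$. Then (A.6) holds with $M=C_1/r$, so $|X_k-I|\le1/2$. The matrices $V_k=X_k'X_k^{-1}$ satisfy the tangency condition of the lemma, and they satisfy (A.5) on the tuple with a fixed constant $C_2$. Apply (S4) to the nonempty compact convex sets

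$$\mathcal F(x,y)=\{V:\ |V|\le C_2/r,\ (e,Ve)\in\mathsf T(x,y)\text{ for all }e\}$$

on $B_{r/(2C_1)}(z)\times\mathbb T^d$, with the metric $|x-x'|/r+|y-y'|_{\mathbb T^d}$. The resulting selection is the required field. ∎

### A.3. Proof of Proposition 1.3

The distance $\mathsf d$ is bounded, so we may assume $\delta\le\delta_0$. Let $\theta_1\in(0,1]$ be a Hölder exponent of $(\pi,x)\mapsto g_\pi(x)$, and put $\theta=\theta_1\nu\gamma/3$.

Apply Lemma A.3 with parameter $(\pi,\delta)$ and a cell decomposition compatible with the sets

$$\{(g_\pi(x),y)\in E_j\}\qquad\text{and}\qquad\{y\in S(g_\pi(x),\delta)\}.\tag{A.8}$$

Write $g=g_\pi$. By (S3), applied to $g$ and its first derivatives, we may enlarge the thin family so that its distance function $r$ also satisfies $|\nabla g|\le C/r$ and $|\nabla^2g|\le C/r^2$. Then (1.7) is (S2). Fix $z$, write $r=r(z)$, and let $c>0$ be a small constant chosen below.

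If $t\ge cr$, then (A.4) bounds the left side of (1.8) by

$$C(t^{\theta_1}+\delta)^\nu\le Ct(r+t)^{\theta-1}+C\delta^\nu.$$

Suppose now that $t<r_1:=cr$. Put $a_s=\mathcal A[g(z+sr_1b)]$ for $0\le s\le1$. With $V$ from Lemma A.3 evaluated at $(z+sr_1b(y),y)$, define

$$v(s,y)=\big(I-sr_1V\,Db(y)\big)^{-1}r_1V\,b(y).$$

By (A.5), the supremum of $v$ and its Lipschitz constant in $(s,y)$ are at most $Cc$. Choose $c<1/(2C_0)$ so small that both are at most $1/4$. The flow $\Phi_s=\mathrm{id}+W_s$ of $v$ then satisfies

$$\operatorname{Lip}(W_s)\le e^{s/4}-1\le s/2,\qquad\|W_s-sv(0,\cdot)\|_{L^\infty}\le Cs^2.$$

Along a trajectory $y(s)$, put $x(s)=z+sr_1b(y(s))$. The definition of $v$ gives $\dot y=V(x,y)\dot x$. Thus $(x(s),y(s))$ is an integral curve of the time-dependent field $(\dot x(s),V(x,y)\dot x(s))$. This field is continuous in time, Lipschitz in space, and tangent to every stratum. By existence within a stratum and uniqueness in the ambient space, the stratum containing $(x(s),y(s))$ is locally constant in $s$, hence constant. So membership in each set (A.8) is preserved along trajectories.

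It follows that $a_s(y(s))$ is a fixed $C^2$ function of $(g(x(s)),y(s))$. This curve is b uniformly in $C^{1,1}$, because $|\dot x|+\operatorname{Lip}(\dot x)\le Cr$. Therefore $a_s\circ\Phi_s=a_0+s\dot a+O(s^2)$ uniformly, with $\dot a$ bounded. Lemma A.2 gives the translation bound for $a_0$, and (A.4) gives $\mathsf d(a_s,a_0)\le Cr^{\theta_1\nu}$. Since $r\le\operatorname{diam}U$, Lemma A.1 applies with $\eta=\min(r,1)^{\theta_1\nu}$. At $s=t/r_1$ it yields

$$\mathsf d(a_s,a_0)\le Ct\,r^{\theta-1}.$$

Finally, we compare $\mathcal A[h]$ with $a_s$ for this value of $s$. They differ by at most $C\delta$ outside the set

$$\{y:\ y\in S(g(z+tb(y)),\delta)\}=\Phi_s\big(S(g(z),\delta)\big),$$

which has measure at most $C\delta^{\theta_0}$ in $Y$. Proposition 1.2 gives $\mathsf d(\mathcal A[h],a_s)\le C\delta^\nu$, and (1.8) follows. ∎

## Appendix B. Proofs of Homogenization Theorems

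Since $\mathcal E_\epsilon$ is bounded, we may assume throughout that $\epsilon$ is small. The map $f\mapsto u^\epsilon-u$ is self-adjoint on $L^2$, so it suffices to estimate its quadratic form $\langle f,u^\epsilon-u\rangle$.

We use two classical inequalities.

**(W1)** Let $\varpi$ be a bounded Muckenhoupt $A_2$ weight, and let $B\in C^{0,\theta}(\overline\Omega)$ be symmetric with $\alpha I\le B\le\beta I$. For $v\in H^2\cap H_0^1(\Omega)$,

$$\int_\Omega\varpi|\nabla^2v|^2\le C\int_\Omega\varpi\big(|B:\nabla^2v|^2+|\nabla v|^2+|v|^2\big),$$

where $C$ depends only on $\Omega,\alpha,\beta,\theta$, $[B]_{C^{0,\theta}}$ and $[\varpi]_{A_2}$. This is the Calderón–Zygmund estimate, obtained by freezing coefficients, flattening the boundary and reflecting, with the weighted bound for Riesz transforms [7]. The class $A_2$ is preserved by bi-Lipschitz maps and by even reflection.

**(W2)** [17, Section 1.4] If a Borel measure satisfies $\mathfrak m(B_R)\le R^{d-1}$ for all balls, then $\int|H|\,d\mathfrak m\le C(d)\int|\nabla H|$ for all $H\in C_c^\infty(\mathbb R^d)$.

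Fix $b_0\in C^\infty(Y;\mathbb R^d)$ with $b_0(y)=y$ on $[-1,1]^d$, and put $L=\|b_0\|_{C^2}+4\sqrt d$. The next proposition converts local bounds on $\mathsf d$ into an error estimate, with no loss of exponent.

**Proposition B.1.** *Let $\theta\in(0,1)$ and $M\ge1$, and let $w$ be a weight on $\mathbb R^d$ with*

$$M^{-1}\le w\le M\epsilon^{\theta-1},\qquad[w]_{A_2}\le M,\qquad w(x)\le Mw(x')\ \text{ if }|x-x'|\le\epsilon.\tag{B.1}$$

*Assume that $[\overline A]_{C^{0,\theta}(\overline\Omega)}\le M$ and that*

$$\mathsf d\big(A(z+\epsilon b(\cdot),\cdot),\,A(z,\cdot)\big)\le M\epsilon\,w(z)\tag{B.2}$$

*whenever $\operatorname{dist}(z,\Omega)\le L\epsilon$ and $\|b\|_{C^2}\le L$. Then for each $f$ there is $\tilde u\in H^2\cap H_0^1(\Omega)$, with $\|\tilde u\|_{H^1}\le C\|f\|_{L^2}$, such that the quantity*

$$\mathcal X=\|f\|_{L^2}^2+\int_\Omega w|\nabla\tilde u|^2+\int_\Omega w^{-1}|\nabla^2\tilde u|^2$$

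*satisfies*

$$|\langle f,u^\epsilon-u\rangle|\le C\epsilon\mathcal X,\qquad\mathcal X\le C\|f\|_{L^2}^2+C\int_\Omega w|\nabla\tilde u|^2.\tag{B.3}$$

*The constant $C$ depends only on $\Omega,\alpha,\beta,\theta$ and $M$.*

*Proof. Step 1: patch correctors.* For $a\in\mathsf{PD}_{\alpha,\beta}$, the field $H=(\sigma_a-\bar a)e_k$ is divergence free with mean zero. The skew matrix

$$(\Theta_{a,k})_{ij}=\partial_j\Delta^{-1}H_i-\partial_i\Delta^{-1}H_j$$

therefore has row-wise divergence $H$. Also $\|\Theta_a\|_{H^1}\le C$ and $\|\Theta_a-\Theta_{a'}\|_{L^2}\le C\,\mathsf d(a,a')$.

For $z\in\epsilon\mathbb Z^d$ within distance $L\epsilon$ of $\Omega$, put

$$a^z(y)=A(z+\epsilon b_0(y),y),\qquad Q_z=z+\epsilon[-1,1]^d.$$

On $Q_z$ we have $A^\epsilon(x)=a^z((x-z)/\epsilon)$ exactly. Let $\chi^z$ and $\Theta^z$ denote $\chi_{a^z}$ and $\Theta_{a^z}$ evaluated at $(x-z)/\epsilon$. Take a smooth partition of unity $\psi_z\ge0$, with $\psi_z$ supported in $Q_z$ and $|\nabla\psi_z|\le C/\epsilon$. Define

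$$\tilde A=\sum_z\psi_zF(a^z),\qquad\chi^\epsilon=\sum_z\psi_z\chi^z,\qquad\Theta^\epsilon=\sum_z\psi_z\Theta^z.$$

The product rule gives

$$A^\epsilon(e_k+\epsilon\nabla\chi_k^\epsilon)=\tilde Ae_k+\epsilon\nabla\cdot\Theta_k^\epsilon+\varrho_k,\qquad\varrho_k=\epsilon\sum_z(\chi_k^zA^\epsilon-\Theta_k^z)\nabla\psi_z.\tag{B.4}$$

Let $Q$ be a cell of the lattice $\epsilon\mathbb Z^d$ that meets $\Omega$. Let $z_0$ be one of its vertices, and put $w_Q=w(z_0)$. Using (B.2) with $b=b_0$ and with $b$ constant, we get $\mathsf d(a^z,A(z_0,\cdot))\le C\epsilon w_Q$ for every vertex $z$ of $Q$. The fields $\chi_{A(z_0,\cdot)}$ and $\Theta_{A(z_0,\cdot)}$ are $1$-periodic, so their values at $(x-z)/\epsilon$ do not depend on $z$. Since $\sum\nabla\psi_z=0$, we may subtract them in the formula for $\varrho_k$. Hence

$$\|\varrho\|_{L^2(Q)}\le C\epsilon^{d/2}\,\epsilon w_Q,\qquad\|(\chi^\epsilon,\Theta^\epsilon,\epsilon\nabla\chi^\epsilon)\|_{L^2(Q)}\le C\epsilon^{d/2}.\tag{B.5}$$

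In the same way, $|\tilde A-\overline A|\le C\epsilon w$ and $|\nabla\tilde A|\le Cw$ within distance $\epsilon$ of $\Omega$. With (B.1), these bounds give $[\tilde A]_{C^{0,\theta}(\overline\Omega)}\le C$.

*Step 2: the macroscopic solution.* Let $\tilde u\in H_0^1$ solve $-\nabla\cdot(\tilde A\nabla\tilde u)=f$. The coefficient $\tilde A$ is smooth and satisfies $\alpha I\le\tilde A\le\beta I$, so $\tilde u\in H^2$. We have

$$|\tilde A:\nabla^2\tilde u|\le|f|+Cw|\nabla\tilde u|.$$

Applying (W1) with $\varpi=w^{-1}\le M$ proves the second inequality in (B.3). The Cauchy–Schwarz inequality also gives

$$\big\||\nabla\tilde u|^2\big\|_{W^{1,1}(\Omega)}\le C\mathcal X.\tag{B.6}$$

*Step 3: the two-scale approximation.* Put $P=\sum_{Q_z\subset\Omega}\psi_zp_z$, where $p_z$ is the mean of $\nabla\tilde u$ on $Q_z$. For a cell $Q$, let $Q^*$ be the closed concentric cube of side $3\epsilon$, and set

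$$m_Q=\|\nabla\tilde u\|_{L^2(Q^*\cap\Omega)},\qquad n_Q=\begin{cases}\epsilon\|\nabla^2\tilde u\|_{L^2(Q^*)}+\epsilon w_Qm_Q,&Q^*\subset\Omega,\\ m_Q,&\text{otherwise}.\end{cases}$$

Then $\epsilon^{d/2}\|P\|_{L^\infty(Q)}\le Cm_Q$. With Poincaré's inequality we also get

$$\|P-\nabla\tilde u\|_{L^2(Q\cap\Omega)}+\epsilon^{1+d/2}\|\nabla P\|_{L^\infty(Q)}\le C\min(m_Q,n_Q).$$

Furthermore,

$$\sum_Q(m_Qn_Q+n_Q^2)\le C\epsilon\mathcal X.\tag{B.7}$$

For cells with $Q^*\subset\Omega$, this follows from Young's inequality and $\epsilon w\le M$. The other cells lie within distance $C\epsilon$ of $\partial\Omega$, where the $W^{1,1}$ trace inequality and (B.6) apply.

Summing over repeated $k$, define $v=\tilde u+\epsilon\chi_k^\epsilon P_k\in H_0^1(\Omega)$. By (B.4),

$$A^\epsilon\nabla v=\tilde A\nabla\tilde u+\nabla\cdot(\epsilon P_k\Theta_k^\epsilon)+R,$$

where

$$R=(A^\epsilon-\tilde A)(\nabla\tilde u-P)+\epsilon(\chi_k^\epsilon A^\epsilon-\Theta_k^\epsilon)\nabla P_k+P_k\varrho_k.$$

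The bounds above and (B.5) give $\|R\|_{L^2(Q\cap\Omega)}\le Cn_Q$ and $\|\nabla v\|_{L^2(Q\cap\Omega)}\le Cm_Q$.

*Step 4: the error.* The divergence of a skew matrix field is divergence free. Therefore

$$\int_\Omega A^\epsilon\nabla(v-u^\epsilon)\cdot\nabla\varphi=\int_\Omega R\cdot\nabla\varphi\qquad(\varphi\in H_0^1).$$

Taking $\varphi=v-u^\epsilon$ gives $\|\nabla(v-u^\epsilon)\|_{L^2}\le C\|R\|_{L^2}$. Taking $\varphi=u^\epsilon$ and using (B.7) gives

$$|\langle f,v-u^\epsilon\rangle|\le\int_\Omega|R|\,|\nabla v|+C\|R\|_{L^2}^2\le C\epsilon\mathcal X.$$

Repeat this argument with $(\overline A,u,\tilde u)$ in place of $(A^\epsilon,u^\epsilon,v)$ and with $R=(\overline A-\tilde A)\nabla\tilde u$. It yields $|\langle f,\tilde u-u\rangle|\le C\epsilon\mathcal X$. Finally, $\|v-\tilde u\|_{L^2}\le C\epsilon\|f\|_{L^2}$ by (B.5). These three bounds prove (B.3). ∎

The weight supplied by Proposition 1.3 is singular near $\Sigma$. The next lemma shows that its singularity can be absorbed.

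**Lemma B.2.** *Let $\epsilon\le\rho\le1$. Let $r:\mathbb R^d\to[0,\rho]$ be $1$-Lipschitz and satisfy (1.7) for $R\le\rho$. Then $w=(r+\epsilon)^{\theta-1}$ satisfies (B.1), uniformly in $\epsilon$ and $\rho$. If the other hypotheses of Proposition B.1 hold, then $\mathcal E_\epsilon(A)\le C\epsilon/\rho$.*

*Proof.* Only the $A_2$ condition in (B.1) needs comment. We show that the mean of $w$ on any ball $B_R$ is at most $C\inf_{B_R}w$.

Suppose $R\le\rho$. If $\sup_{B_R}(r+\epsilon)\ge4R$, then $w$ varies by at most a factor $2$ on the ball. Otherwise, (1.7) bounds its mean by $CR^{\theta-1}\le C\inf_{B_R}w$. For $R>\rho$, covering by balls of radius $\rho$ bounds the mean by $C\rho^{\theta-1}\le C\inf w$.

Next, extend $H\in W^{1,1}(\Omega)$ to $\mathbb R^d$, with control of both its $L^1$ and $W^{1,1}$ norms. Localize it by a partition of unity at scale $\rho$, and apply (W2) to the measures $t^{-1}\mathbf 1_{\{r<t\}\cap B_\rho}\,dx$. This gives

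$$\int_{\Omega\cap\{r<t\}}|H|\le Ct\int_\Omega\big(|\nabla H|+\rho^{-1}|H|\big).$$

Take $H=|\nabla\tilde u|^2$ and use (B.6). Summing over the layers $\{2^{-j-1}\tau\le r<2^{-j}\tau\}$, $j\ge0$, we obtain for every $\tau\in(0,1)$

$$\int_\Omega w|\nabla\tilde u|^2\le C\tau^\theta\big(\mathcal X+\rho^{-1}\|f\|_{L^2}^2\big)+C\tau^{\theta-1}\|f\|_{L^2}^2.$$

Insert this into the second inequality of (B.3). Since $\mathcal X$ is finite, a small fixed $\tau$ gives $\mathcal X\le C\rho^{-1}\|f\|_{L^2}^2$. The first inequality of (B.3) completes the proof. ∎

*Proof of Theorem 3.1.* Apply Proposition 1.3 to the single grading $g$, with $\delta=0$. Taking $b$ constant gives

$$|\overline A(z+e)-\overline A(z)|\le C|e|\,(r(z)+|e|)^{\theta-1}.$$

So $\overline A\in C^{0,\theta}$. By (1.7), the difference quotients of $\overline A$ are bounded in $L^q$ for $1<q<1/(1-\theta)$, so $\overline A\in W^{1,q}$. Taking $t=L\epsilon$ in (1.8) gives (B.2) with $w=(\min(r,1)+\epsilon)^{\theta-1}$. Now apply Lemma B.2 with $\rho=1$. ∎

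*Proof of Theorem 3.2.* Let $K\subset\mathcal P$ be a compact definable neighborhood of $K_0$, and let $\nu$ be its exponent from Proposition 1.3. Put $k_0=1/\nu$ and $\rho=\epsilon^{k_0/k}\in[\epsilon,1]$.

There is $\rho_0>0$, depending on $g$ only through its $C^k$ bound, such that every Taylor polynomial of $g$ of degree $k-1$ maps the closed $\rho_0$-ball about its base point into $K$. The polynomials of degree less than $k$ that map $\overline B_{\rho_0}(0)$ into $K$ form a tame family.

Partition $\mathbb R^d$ into cubes $Q$ of side $\rho$. For each cube within distance $L\epsilon$ of $\Omega$, let $g_Q$ be the Taylor polynomial of $g$ at its center. On the $L\epsilon$-neighborhood of $Q$ we have $|g-g_Q|\le\delta:=C\rho^k$, and $\delta^\nu\le C\epsilon$. After a translation in $x$, Proposition 1.3 gives a set $\Sigma_Q$ such that

$$\mathsf d\big(\mathcal A[g(z+\epsilon b)],\mathcal A[g_Q(z)]\big)\le C\epsilon\big(\operatorname{dist}(z,\Sigma_Q)+\epsilon\big)^{\theta-1}+C\epsilon\tag{B.8}$$

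for $z\in Q$ and $\|b\|_{C^2}\le L$. All constants are uniform in $Q$ and $\epsilon$.

Let $\Sigma=\bigcup_Q\big(\partial Q\cup(\Sigma_Q\cap Q)\big)$ and $r=\min(\operatorname{dist}(\cdot,\Sigma),\rho)$. A ball of radius $2\rho$ meets boundedly many cubes, so $r$ satisfies (1.7) for $R\le\rho$. Also $r\le\operatorname{dist}(\cdot,\Sigma_Q)$ on $Q$. Using (B.8) for $b$ and for $0$, the triangle inequality gives (B.2) with $w=(r+\epsilon)^{\theta-1}$. The Hölder bound for $\overline A$ follows from (A.4), since $\theta\le\nu$. Lemma B.2 now gives

$$\mathcal E_\epsilon\le C\epsilon/\rho=C\epsilon^{1-k_0/k}.\qquad∎$$

*Proof of Theorem 3.3.* By (3.1) and Proposition 1.2, the hypotheses of Proposition B.1 hold with $\theta=\gamma$ and the constant weight $w=\epsilon^{\gamma-1}$. Then (B.3) gives $\mathcal X\le C\epsilon^{\gamma-1}\|f\|_{L^2}^2$, and the theorem follows. ∎

*Proof of Corollary 3.4.* The coefficients of the equations for $u$ and $\widehat u$ differ by at most $\delta$ in $L^\infty$, and both are at least $\frac\alpha2I$. Hence $\|u-\widehat u\|_{H^1}\le C\delta\|f\|_{L^2}$. Combine this with Theorem 3.1. ∎

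## Appendix C. Proofs for Resonant Examples

We use two backgrounds in (4.1). The first is the checkerboard. The second is the *radial background*. In polar coordinates $(\rho,\vartheta)$ about the nearest lattice point, it is

$$a_0=\beta\,e_\rho\otimes e_\rho+\alpha\,e_\vartheta\otimes e_\vartheta\quad(0<\rho<1/4),\qquad a_0=\sqrt{\alpha\beta}\,I\quad\text{elsewhere}.$$

Both belong to $\mathsf{BV}(\mathbb T^2)$.

**Lemma C.1.** *For small $\tau>0$, we have $\bar a_\tau\ge\bar a_0$ and $\operatorname{tr}(\bar a_\tau-\bar a_0)\ge c\tau^{2\lambda}$. Here $\lambda=\sqrt{\alpha/\beta}$ for the radial background and $\lambda=\frac4\pi\arctan\sqrt{\alpha/\beta}$ for the checkerboard.*

*Proof.* The first claim follows from $a_\tau\ge a_0$. For a unit vector $e$, let $v=e\cdot(y+\chi_{a_0})$ and $\sigma=a_0\nabla v$. Since $\sigma$ is periodic and divergence free, the dual variational principle gives

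$$e\cdot\bar a_\tau e\ge\int_{\mathbb T^2}\big(2e\cdot\sigma-a_\tau^{-1}\sigma\cdot\sigma\big)=e\cdot\bar a_0e+\int_{B_\tau(0)}(a_0^{-1}-\beta^{-1}I)\sigma\cdot\sigma.\tag{C.1}$$

*Radial background.* Take $e=e_1$. Then $v=y_1(4\rho)^{\lambda-1}$ for $\rho<1/4$, and $v=y_1$ in the rest of the cell. Indeed, the equation holds in the disc because $\beta\lambda^2=\alpha$, and the normal fluxes agree on its boundary because $\beta\lambda=\sqrt{\alpha\beta}$. The last integral in (C.1) is a positive multiple of $\tau^{2\lambda}$.

*Checkerboard.* Take $e=(1,1)/\sqrt2$. The reflection $(y_1,y_2)\mapsto(-y_2,-y_1)$ preserves $a_0$ and reverses $e$. So $v=0$ on $\{e\cdot y=0\}$ and, by periodicity of the corrector, $v=\sqrt2$ on $\{e\cdot y=\sqrt2\}$. The function $v$ is periodic along these lines, so the maximum principle gives $v>0$ between them.

On the half-disc $\{\rho<1/2,\ e\cdot y>0\}$, measure $\vartheta$ from $e$. There $a_0=\beta$ for $|\vartheta|<\pi/4$ and $a_0=\alpha$ otherwise. Separation of variables gives $v=\sum_nc_n\rho^{\lambda_n}\Xi_n(\vartheta)$, where

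$$-(a_0\Xi_n')'=\lambda_n^2a_0\Xi_n,\qquad\Xi_n(\pm\pi/2)=0,\qquad0<\lambda_1<\lambda_2<\cdots.$$

The positive eigenfunction $\Xi_1$ equals $\cos\lambda_1\vartheta$ in the middle sector and a multiple of $\sin\lambda_1(\pi/2-|\vartheta|)$ in the others. Matching fluxes gives $\tan^2(\lambda_1\pi/4)=\alpha/\beta$, so $\lambda_1=\lambda$. Since $v>0$, we have $c_1>0$. In the part of $B_\tau$ where $a_0=\alpha$, the first mode has energy $c\tau^{2\lambda}$, while the sum of the others has energy $O(\tau^{2\lambda_2})$. The claim follows from (C.1). ∎

*Proof of Theorem 4.1.* Fix $x^0\in\Omega$ and a compact interval $\mathcal I$ containing the projection of $U$ onto the first axis. In each part we define a complete metric space $\mathfrak X$, as the closure of a set $\mathfrak X_0$, and an exponent $s_*$.

1. Use the radial background. Let $\mathfrak X_0$ consist of the functions $\Psi:\mathcal I\times\mathbb T^2\to[0,1]$ that vanish for $x_1$ near $x_1^0$ and have finite norm
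$$\int_{\mathbb T^2}\|\Psi(\cdot,y)\|_{C^1(\mathcal I)}\,dy+\sup_{x_1}\|\Psi(x_1,\cdot)\|_{\mathsf{BV}}.$$
Each element of the closure defines $A=a_0+\Psi\,(\beta I-a_0)$, which satisfies (3.1) and the $\mathsf{BV}$ bound. Put $s_*=\lambda$.
2. Use the checkerboard. Let $\mathfrak X_0$ consist of the functions $g\in C^k(\mathcal I;[0,1/8])$ that vanish near $x_1^0$, with the $C^k$ norm. Each element of the closure defines $A(x,\cdot)=a_{g(x_1)}$. Put $s_*=2k\lambda$.

For fixed $\epsilon$, convergence in $\mathfrak X$ implies convergence in measure of both $A^\epsilon$ and $\overline A$. In the second case, this uses that the set $\{x:\operatorname{dist}(x/\epsilon,\mathbb Z^2)=g(x_1)\}$ is countable on each vertical line. Hence $\mathcal E_\epsilon$ is lower semicontinuous on $\mathfrak X$, and the sets

$$\mathfrak F_N=\{\mathcal E_\epsilon\le N\epsilon^{s_*+1/N}\text{ for all }\epsilon\in(0,1]\},\qquad N\in\mathbb N,$$

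are closed. Any element outside their union proves the theorem. By Baire's theorem, it suffices to show that each $\mathfrak F_N$ has empty interior.

Suppose instead that $\mathfrak F_N$ contains a ball. We may take its center in $\mathfrak X_0$. Choose a smooth cutoff $\zeta(x_1)\in[0,1]$, equal to $1$ near $x_1^0$ and supported where this center vanishes. Choose also a smooth $1$-periodic function $\phi$ with values in $[0,1]$, equal to $1$ on $[-1/8,1/8]$ and to $0$ on $[1/4,3/4]$. Define $A'$ and $A''$ by adding the following perturbations to the center, where $D_\tau=\{y:\operatorname{dist}(y,\mathbb Z^2)<\tau\}$.

| | for $A'$ | for $A''$ | $\tau$ |
|---|---|---|---|
| Part 1 | $\zeta(x_1)\phi(x_1/\epsilon)\mathbf 1_{D_\tau}(y)$ | $\zeta(x_1)\mathbf 1_{D_\tau}(y)$ | $c_0\epsilon^{1/2}$ |
| Part 2 | $\tau\zeta(x_1)\phi(x_1/\epsilon)$ | $\tau\zeta(x_1)$ | $c_0\epsilon^k$ |

For a small fixed $c_0>0$, both perturbed elements lie in the ball for all $\epsilon\le1$. Since $\phi(y_1)=1$ on $D_\tau$,

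$$A'(x,x/\epsilon)=A''(x,x/\epsilon).$$

The two coefficients therefore have the same $u^\epsilon$. Their homogenized solutions satisfy

$$\|u'-u''\|_{L^2}\le2N\epsilon^{s_*+1/N}\|f\|_{L^2}.\tag{C.2}$$

Fix a nonzero $\varphi\in C_c^\infty(\Omega)$ supported where $\zeta=1$. On its support, $\overline{A'}\le\overline{A''}=\bar a_\tau$, and $\overline{A'}=\bar a_0$ wherever $\phi(x_1/\epsilon)=0$. Take $f=-\nabla\cdot(\bar a_\tau\nabla\varphi)$, so that $u''=\varphi$ and $\|f\|_{L^2}\le C$. The variational principle for $u'$ gives

$$\langle f,u'\rangle\ge2\langle f,\varphi\rangle-\int\overline{A'}\nabla\varphi\cdot\nabla\varphi.$$

Consequently,

$$\langle f,u'-u''\rangle\ge\int_{\{\phi(x_1/\epsilon)=0\}}(\bar a_\tau-\bar a_0)\nabla\varphi\cdot\nabla\varphi\,dx.$$

As $\epsilon\to0$, the integral of $\nabla\varphi\otimes\nabla\varphi$ over this set converges to a positive definite matrix. By Lemma C.1, the right side is at least $c\tau^{2\lambda}=c'\epsilon^{s_*}$ for small $\epsilon$. This contradicts (C.2). ∎
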